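\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\BT}{\mathcal T}
\newcommand{\AOD}{\operatorname{AOD}}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb R}

\begin{document}

\title{A Log-Odds Proof of the Second-Order Expansion\\ for Divergence-Balanced Density Fusion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two probability densities can be fused by choosing the mixture at which their weighted $f$-divergences to that mixture agree. When many densities are fused in pairs, the result depends on the aggregation tree. Thapa determined this dependence to second order near a reference density, assuming that no merge joins two densities with the same first-order term. We give a short proof of that theorem. We expand the two divergences around the fused density itself. They then share an exact common factor, and the logarithm of the balancing equation gives the log-odds of the mixing weight directly. Uniqueness of the weight follows from convexity. The argument needs no derivative estimate and no preliminary localization of the root. It also covers degenerate merges, so the expansion holds for every aggregation tree.
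\end{abstract}

\section{Introduction}\label{sec:intro}

A distributed system that holds several posterior or predictive densities may have to combine them two at a time. The schedule is a binary tree, and unless the fusion rule is associative, different schedules return different densities. Following Thapa~\cite{thapa}, we refer to this spread as aggregation-order variation.

The rule considered here is $f$-divergence balancing. It fuses densities $r$ and $s$, with weights $a$ and $b$, into the mixture $q=(1-t)r+ts$ for which $aD_f(r\|q)=bD_f(s\|q)$. Suppose that the inputs have the form
\[
p_i^\eps=p+\eps h_i+\eps^2B_i+o(\eps^2)
\]
and that square roots of weights are added at each merge. The main result of~\cite{thapa} states that the output of a tree $T$ is $p+\eps H+\eps^2B_T+o(\eps^2)$, where $H$ does not depend on $T$ and $B_T$ obeys an explicit recursion. The result has two parts: Theorem~5 of that paper treats one merge, and Theorem~6 iterates it. Both require the two densities at each merge to differ at first order.

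The analytic work lies in the single merge. The proof in~\cite{thapa} expands around $p$. It computes two likelihood ratios through order $\eps^2$ and two divergences through order $\eps^3$, which introduces auxiliary integrals that cancel at the end. A separate uniform expansion of the $t$-derivative isolates a root. That root is then shown to converge, next to converge at rate $O(\eps)$, and finally to have a first-order expansion.

We expand around the unknown mixture $q$. With $v=(s-r)/q$, the likelihood ratios are exactly
\[
r/q=1-tv\quad\text{and}\quad s/q=1+(1-t)v.
\]
Both divergences therefore carry the factor $\int v^2q\,d\mu$, which we cancel without expanding it. After taking logarithms, the two cubic corrections are the same quantity multiplied by $t$ and by $1-t$. Their sum gives the shift in the log-odds of $t$, and no prior information about $t$ is needed.

\paragraph{\textbf{This paper contributes the following.}} We prove both parts of Thapa's result from convexity and Taylor's formula for $f$, without using any lemma of~\cite{thapa}. The ratio expansions, the auxiliary integrals, the derivative estimate, and the staged localization of the root all drop out. The same proof shows that the root is unique in all of $[0,1]$ whenever the endpoints differ, and that the density expansions need no nondegeneracy assumption. It also puts the second-order coefficient in a simpler form. From that form we recover the three-state example of~\cite{thapa} and show that no two-state example exists.

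\paragraph{\textbf{The sections proceed in this order.}} Section~\ref{sec:related} reviews earlier work, and Section~\ref{sec:aggregation} fixes the model. The proof occupies Section~\ref{sec:local}, for one merge, and Section~\ref{sec:trees}, for trees. Section~\ref{sec:contrasts} contains the applications, and Section~\ref{sec:conclusion} closes the paper.

\section{Related Work}\label{sec:related}

The $f$-divergences go back to Ali and Silvey~\cite{ali} and Csisz\'ar~\cite{csiszar}, and their convexity in each argument is classical. Nielsen and Nock~\cite{nielsen} expand an $f$-divergence in signed chi-type moments taken relative to its second argument. Sason~\cite[Section~V]{sason} studies local behavior along mixtures and records the exact scaling of chi-type divergences under mixing. Equation~\eqref{eq:common} below is an instance of these two ideas. We apply them to both endpoints at once, with the balancing point as the common base.

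Thapa, Darijani, Beyerer, and Staab~\cite{tdbs} study which segment-valued fusion rules are independent of the schedule. They solve the balancing equation for a norm or a squared norm by cancelling a common factor. For $f$-divergences, they obtain a root from the intermediate value theorem, identify the square-root weights, and prove tree independence at first order, including at degenerate merges. We use their existence argument and their device of multiplying by the carried mass to turn averages into sums. Our proof extends their cancellation for norms to divergences, with enough precision to retain the cubic term.

The second-order expansion, its recursion, the resulting diameter formula, and the three-state example are due to Thapa~\cite{thapa}, whose proof is the only earlier one known to us. That paper goes on to derive rotation bounds and a corrected chart, which we do not revisit. The identity used for our two-state statement is the pairwise variance update of Chan, Golub, and LeVeque~\cite{chan}.

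\section{Density Aggregation}\label{sec:aggregation}

We first set out the local model and the protocol of~\cite{thapa}.

Fix a strictly positive probability density $p$ on a measure space $(\Omega,\mathcal F,\mu)$, and identify functions that agree almost everywhere. Put $\|g\|_{p,\infty}=\|g/p\|_\infty$. A \emph{coefficient} is a measurable function $g$ with $\|g\|_{p,\infty}<\infty$ and $\int g\,d\mu=0$; the coefficients form a vector space. Order symbols refer to $\eps\to0$ from either side, and remainders in density expansions are measured in $\|\cdot\|_{p,\infty}$.

The generator $f:(0,\infty)\to\R$ is convex, is $C^3$ near $1$, and satisfies $f(1)=f'(1)=0<f''(1)$. Its divergence is $D_f(r\|q)=\int qf(r/q)\,d\mu$. With
\[
A_2=\frac{f''(1)}2,\qquad A_3=\frac{f'''(1)}6,\qquad
\kappa=\frac{A_3}{2A_2}=\frac{f'''(1)}{6f''(1)},
\]
Taylor's formula reads
\begin{equation}\label{eq:taylor}
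f(1+z)=A_2z^2\{1+2\kappa z+e(z)\},\qquad e(0)=0,\quad e(z)=o(z)\ \text{ as }z\to0.
\end{equation}
The proofs use only convexity and~\eqref{eq:taylor}.

For densities $r,s$ and weights $a,b>0$, write $q_t=(1-t)r+ts$ and $t_0=\sqrt b/(\sqrt a+\sqrt b)$. The \emph{fused density} is $q_t$, where $t\in[0,1]$ solves
\begin{equation}\label{eq:balance}
aD_f(r\|q_t)=bD_f(s\|q_t).
\end{equation}
If $r=s$, every $t$ is a solution and gives the same density; we then take $t=t_0$.

Now fix $n\ge2$, weights $w_1,\ldots,w_n>0$, and probability densities
\begin{equation}\label{eq:leaves}
p_i^\eps=p+\eps h_i+\eps^2B_i+o(\eps^2),\qquad i=1,\ldots,n,
\end{equation}
where $h_i$ and $B_i$ are coefficients. Let $\BT_n$ be the finite set of full ordered binary trees with $n$ leaves. In a given tree, we name each node by its block $A$ of leaves and write $AB$ for the parent of $A$ and $B$. The node $A$ has mass $G_A=\sum_{i\in A}G_i$, where $G_i=\sqrt{w_i}$, and the total mass is $G$. Leaf $i$ holds $q_i^\eps=p_i^\eps$. The node $AB$ holds the density $q_{AB}^\eps$ obtained by fusing $q_A^\eps$ and $q_B^\eps$ with weights $G_A^2$ and $G_B^2$. The density at the root of $T$ is denoted by $F_T^\eps$.

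\section{Local Balancing}\label{sec:local}

This section treats one merge. We begin by checking that the rule is well defined. In the following lemma, $r$ and $s$ are distinct probability densities with $p/2\le r,s\le2p$.

\begin{lemma}\label{lem:root}
Equation~\eqref{eq:balance} has exactly one solution in $[0,1]$, and this solution lies in $(0,1)$.
\end{lemma}

\begin{proof}
By~\eqref{eq:taylor} and convexity, $f(u)>0$ for $u\ne1$. Since $f$ is a supremum of affine functions, so is $y\mapsto yf(x/y)$ on $(0,\infty)$ for each $x>0$. Hence $\psi(t)=D_f(r\|q_t)$ is convex, with $\psi(0)=0$ and $\psi(t)>0$ for $t>0$. It is finite and continuous by dominated convergence, because $q_t\le2p$ and $1/4\le r/q_t\le4$. It is strictly increasing, because $\psi(t)\le(t/t')\psi(t')<\psi(t')$ for $0\le t<t'\le1$. Symmetrically, $D_f(s\|q_t)$ is continuous, strictly decreasing, and zero at $t=1$. The left side of~\eqref{eq:balance} minus the right side therefore increases continuously and strictly from a negative value to a positive value.
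\end{proof}

For the theorem, the weights $a,b>0$ are fixed, and the endpoints are probability densities
\[
r^\eps=p+\eps h_A+\eps^2B_A+o(\eps^2)\quad\text{and}\quad
s^\eps=p+\eps h_B+\eps^2B_B+o(\eps^2),
\]
where $h_A,h_B,B_A,B_B$ are coefficients. For small $|\eps|$, both lie between $p/2$ and $2p$. Lemma~\ref{lem:root} and our convention for equal endpoints thus define the root $t_\eps$ and the fused density $q^\eps$. Put
\[
\Delta=\frac{h_B-h_A}{p},\qquad J=\int\Delta^2p\,d\mu,\qquad L_3=\int\Delta^3p\,d\mu,
\]
and
\begin{equation}\label{eq:tau}
\tau=\kappa\,t_0(1-t_0)\frac{L_3}{J}\quad\text{if }J>0,\qquad\tau=0\quad\text{if }J=0.
\end{equation}

\begin{theorem}\label{thm:binary}
If $J>0$, then $t_\eps=t_0+\eps\tau+o(\eps)$. Whether or not $J>0$,
\[
q^\eps=p+\eps\{(1-t_0)h_A+t_0h_B\}
+\eps^2\{(1-t_0)B_A+t_0B_B+\tau(h_B-h_A)\}+o(\eps^2).
\]
\end{theorem}

\begin{proof}
We drop $\eps$ from $r^\eps,s^\eps,q^\eps,t_\eps$ and first consider those $\eps\ne0$ for which $r\ne s$. Set
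\[
v=\frac{s-r}{q},\qquad V=\int v^2q\,d\mu>0,\qquad m=\frac1V\int v^3q\,d\mu.
\]
Since $q$ lies pointwise between $r$ and $s$, whatever the value of $t$,
\begin{equation}\label{eq:limits}
q/p\to1\quad\text{and}\quad v/\eps\to\Delta\qquad\text{in }L^\infty(\mu).
\end{equation}
In particular, $|m|\le\|v\|_\infty=O(\eps)$. Substituting $z=cv$ in~\eqref{eq:taylor} and integrating against $q$ gives
\begin{equation}\label{eq:common}
\int qf(1+cv)\,d\mu=A_2Vc^2\{1+2\kappa cm+o(\eps)\}\qquad\text{uniformly for }|c|\le1.
\end{equation}
Indeed, the error inside the braces is the mean of $e(cv)$ under the probability density $v^2q/V$. Its absolute value is at most $\sup\{|e(z)|:|z|\le\|v\|_\infty\}=o(\eps)$, however small $V$ may be.

Because $r/q=1-tv$ and $s/q=1+(1-t)v$, the two divergences in~\eqref{eq:balance} are the cases $c=-t$ and $c=1-t$ of~\eqref{eq:common}. Cancelling $A_2V$ leaves
\[
at^2\{1-2\kappa tm+o(\eps)\}=b(1-t)^2\{1+2\kappa(1-t)m+o(\eps)\}.
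\]
As $0<t<1$, we may take logarithms. Using $\log(1+x)=x+O(x^2)$ and $\sqrt{b/a}=t_0/(1-t_0)$, we obtain
\begin{equation}\label{eq:logodds}
\log\frac{t}{1-t}=\log\frac{t_0}{1-t_0}+\kappa m+o(\eps).
\end{equation}
The inverse of the log-odds map is $x\mapsto1/(1+\exp(-x))$. It is smooth and has derivative $t_0(1-t_0)$ at the log-odds of $t_0$. Therefore
\begin{equation}\label{eq:root}
t=t_0+\kappa\,t_0(1-t_0)\,m+o(\eps).
\end{equation}
In particular, $t-t_0=O(\eps)$. This bound also holds for those $\eps$ with $r=s$, where $t=t_0$.

It remains to evaluate the last product in the identity
\[
q=(1-t_0)r+t_0s+(t-t_0)(s-r).
\]
If $J>0$, then $r\ne s$ for all small $\eps\ne0$, and~\eqref{eq:limits} gives $m/\eps\to L_3/J$. Thus~\eqref{eq:root} becomes $t=t_0+\eps\tau+o(\eps)$, and the product is $\eps^2\tau(h_B-h_A)+o(\eps^2)$. If $J=0$, then $h_A=h_B$, so $s-r=O(\eps^2)$ and the product is $O(\eps^3)$. In both cases, inserting the expansions of $r$ and $s$ completes the proof.
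\end{proof}

For $J>0$, this is precisely Theorem~5 of~\cite{thapa}. The local root selected there is $t_\eps$, since $[0,1]$ contains no other root. To compare the coefficients, let $\gamma=at_0^2=b(1-t_0)^2$. The expression given in~\cite{thapa} is
\[
\frac{A_3L_3\{at_0^3+b(1-t_0)^3\}}{2A_2J\{at_0+b(1-t_0)\}}
=\kappa\,\frac{L_3}{J}\cdot\frac{\gamma t_0+\gamma(1-t_0)}{\gamma/t_0+\gamma/(1-t_0)}
=\kappa\,t_0(1-t_0)\frac{L_3}{J}=\tau.
\]

\section{Tree Expansions}\label{sec:trees}

The output of Theorem~\ref{thm:binary} has the same form as its inputs, so the theorem can be applied at every node of a tree.

Take the inputs~\eqref{eq:leaves} and a tree $T\in\BT_n$. Starting from $H_i=h_i$ and $B_i$ at the leaves, define
\begin{equation}\label{eq:recursion}
H_{AB}=\frac{G_AH_A+G_BH_B}{G_{AB}},\qquad
B_{AB}=\frac{G_AB_A+G_BB_B}{G_{AB}}+\tau_{AB}(H_B-H_A).
\end{equation}
Here $\tau_{AB}$ is the scalar~\eqref{eq:tau} computed with $t_0=G_B/G_{AB}$ and $\Delta=(H_B-H_A)/p$. Let $B_T$ be the second-order value at the root.

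\begin{theorem}\label{thm:tree}
For all sufficiently small $|\eps|$, the protocol is well defined on every $T\in\BT_n$, and
\[
F_T^\eps=p+\eps H+\eps^2B_T+o(\eps^2),\qquad H=\frac1G\sum_{i=1}^nG_ih_i,
\]
in $\|\cdot\|_{p,\infty}$, uniformly over $T\in\BT_n$.
\end{theorem}

\begin{proof}
We show by induction that, at each node, $H_A$ and $B_A$ are coefficients and, for small $|\eps|$, $q_A^\eps$ is a probability density equal to $p+\eps H_A+\eps^2B_A+o(\eps^2)$. At the leaves, this is~\eqref{eq:leaves}. Suppose that it holds at siblings $A$ and $B$. The weights $G_A^2$ and $G_B^2$ give $t_0=G_B/G_{AB}$, so Theorem~\ref{thm:binary} yields the expansion of $q_{AB}^\eps$ with the terms~\eqref{eq:recursion}. These terms are linear combinations of coefficients, and $q_{AB}^\eps$ is a mixture of probability densities. This completes the induction. Since $G_AH_A$ is additive under merging, the first-order term at the root is $H$. Uniformity holds because $\BT_n$ is finite.
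\end{proof}

Theorem~6 of~\cite{thapa} is the restriction of this statement to a family of trees in which $H_A\ne H_B$ at every merge. The proof of the main result is now complete.

The form~\eqref{eq:tau} also makes the recursion easy to solve. For a coefficient $g$, put
\[
\Gamma(g)=\frac{\int(g/p)^3p\,d\mu}{\int(g/p)^2p\,d\mu}\;g\quad\text{if }g\ne0,\qquad\Gamma(0)=0.
\]
Then $\Gamma(xg)=x^2\Gamma(g)$ for every real $x$. Multiplying the second equation in~\eqref{eq:recursion} by $G_{AB}$ and summing over the merges $(A,B)$ of $T$ gives
\begin{equation}\label{eq:closed}
B_T=\frac1G\sum_{i=1}^nG_iB_i+\frac{\kappa}{G}\sum_{(A,B)}\frac{G_AG_B}{G_A+G_B}\,\Gamma(H_B-H_A).
\end{equation}

\section{Posterior Contrasts}\label{sec:contrasts}

We finish by reading off the effect of the tree on reported summaries.

Let $N$ be a seminorm bounded by a constant multiple of $\|\cdot\|_{p,\infty}$. Examples are the $L^1$ norm and $N(g)=\sup_{\varphi\in\mathcal Q}|\int\varphi g\,d\mu|$ for a uniformly bounded class $\mathcal Q$ of test functions. The aggregation-order variation in $N$ is $\AOD_N(\eps)=\max_{T,T'\in\BT_n}N(F_T^\eps-F_{T'}^\eps)$. The next statement is the diameter formula of~\cite{thapa}, now with no restriction on the trees.

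\begin{corollary}\label{cor:diameter}
We have $\AOD_N(\eps)=\eps^2\max_{T,T'\in\BT_n}N(B_T-B_{T'})+o(\eps^2)$.
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:tree}, $F_T^\eps-F_{T'}^\eps=\eps^2(B_T-B_{T'})+o(\eps^2)$. Apply $N$, use the triangle inequality, and maximize over the finitely many pairs.
\end{proof}

For the example of~\cite[Theorem~8]{thapa}, take three states with counting measure, the uniform density $p$, and unit weights. Let $p_i^\eps=p+\eps h_i$, where $\alpha\ne0$ and
\[
h_1=\alpha(2,-1,-1),\qquad h_2=\alpha(-1,2,-1),\qquad h_3=\alpha(-1,-1,2).
\]

\begin{corollary}\label{cor:witness}
For these inputs,
\[
F_{(12)3}^\eps-F_{1(23)}^\eps=-\eps^2\,\frac{3\alpha^2}{4}\,\frac{f'''(1)}{f''(1)}\,(1,0,-1)+o(\eps^2).
\]
\end{corollary}

\begin{proof}
The definition of $\Gamma$ gives $\Gamma(h_j-h_i)=0$ and $\Gamma(h_i)=3\alpha h_i$. Since $h_3-H_{12}=\frac32h_3$, formula~\eqref{eq:closed} yields
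\[
B_{(12)3}=\frac\kappa3\cdot\frac23\cdot\frac94\cdot3\alpha h_3=\frac32\kappa\alpha h_3.
\]
Likewise, $H_{23}-h_1=-\frac32h_1$ gives $B_{1(23)}=\frac32\kappa\alpha h_1$. The difference is $-\frac92\kappa\alpha^2(1,0,-1)$, and Theorem~\ref{thm:tree} gives the claim.
\end{proof}

Thus the contrast $(1,0,-1)$ detects the tree at order $\eps^2$ whenever $f'''(1)\ne0$. The next proposition, stated for general inputs~\eqref{eq:leaves} and arbitrary weights, shows that such an example needs at least three states.

\begin{proposition}\label{prop:line}
If $h_1,\ldots,h_n$ lie on an affine line, then $B_T$ does not depend on $T$. In particular, $\AOD_N(\eps)=o(\eps^2)$ on every two-state space.
\end{proposition}

\begin{proof}
Write $h_i=h_1+x_ig$ with a coefficient $g$, and let $x_A=G_A^{-1}\sum_{i\in A}G_ix_i$. Then $\Gamma(H_B-H_A)=(x_B-x_A)^2\Gamma(g)$. Expanding the squares gives the variance update
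\[
\frac{G_AG_B}{G_A+G_B}(x_B-x_A)^2=G_Ax_A^2+G_Bx_B^2-G_{AB}x_{AB}^2.
\]
The sum over merges in~\eqref{eq:closed} therefore telescopes to $\{\sum_iG_ix_i^2-G^{-1}(\sum_iG_ix_i)^2\}\Gamma(g)$, which does not involve $T$. On two states, the coefficients form a one-dimensional space, and Corollary~\ref{cor:diameter} gives the last claim.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

We have derived Thapa's second-order expansion from the single relation~\eqref{eq:logodds}. To leading order, balancing shifts the log-odds of the square-root mixing weight by $f'''(1)/(6f''(1))$ times a ratio of third to second moments. Taking these moments under the fused density lets the quadratic factor cancel exactly. The error estimate does not depend on the size of that factor, which explains why degenerate merges need no higher-order analysis.

As in~\cite{thapa}, the results are asymptotic, concern a fixed number of inputs, and assume perturbations that are bounded relative to $p$. Unbounded perturbations and trees that grow as $\eps\to0$ would require further estimates.

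\end{document}
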